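# Rates of strong convergence and randomized lower bounds for uniformly continuous pseudomonotone variational inequalities under error bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan, Li and Qin proved strong convergence, without a rate, of an inertial viscosity subgradient extragradient method for a class of uniformly continuous pseudomonotone variational inequalities. We give a rate under an error bound and a nearly matching lower bound. Let $\omega$ be a modulus of continuity of the operator and $\psi$ an error bound function, both mildly regular, and let $r(n)$ solve $r^2=\psi(\omega(r/\sqrt n))$. With suitable harmonic viscosity weights and inertial terms of order $n^{-2}$, the $n$-th iterate is within $O(r(n))$ of its limit. Conversely, in infinite dimensions, no deterministic or randomized method using $n$ operator values can guarantee an error below a constant multiple of $r(n\log_2^2(2n))$ for the minimum-norm solution. This lower bound requires that $\psi(\omega(1))$ be large enough and that $r(n\log_2^2(2n))$ lie between a constant multiple of $n^{-1/2}$ and $1$. For $\nu$-Hölder operators and error bounds of exponent $\vartheta<1/\nu$ with a large enough constant, the optimal exponent of convergence is therefore $\nu\vartheta/(4-2\nu\vartheta)$. An application to minimum-energy control is included.

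**Keywords.** Variational inequality; Pseudomonotone mapping; Subgradient extragradient method; Error bound; Oracle complexity.

**Mathematics Subject Classification.** 47J20; 47J25; 65K15; 68Q25.

## 1. Introduction

This paper asks how fast one can approximate, in norm, a prescribed solution of the variational inequality

$$\text{find } x^*\in C \text{ such that } \langle Mx^*,z-x^*\rangle\ge0,\quad\forall z\in C. \tag{VIP}$$

Here $C$ is a nonempty closed convex set in a real Hilbert space $\mathscr H$, and $M:\mathscr H\to\mathscr H$. We write $S$ for the solution set. It need not be a singleton, and the standard prescribed solution is its element of least norm.

Korpelevich's extragradient method [1] projects twice onto $C$ in each step. Censor, Gibali and Reich [2] replaced the second projection by a projection onto a half-space. Strong convergence is usually obtained by adding a Halpern step [3] or a viscosity step [4]. Cai, Dong and Peng [5] treated non-Lipschitz pseudomonotone operators by an Armijo-type rule, and Tan, Li and Qin [6] added inertia. Their main result [6, Theorem 3.1] assumes that $M$ is pseudomonotone and uniformly continuous and that $\|M\cdot\|$ is sequentially weakly lower semicontinuous on $C$. It gives strong convergence to the point $p=P_Sf(p)$, where $f$ is a contraction, but no estimate of $\|x_n-p\|$. Later papers have weakened the monotonicity assumption; see, e.g., [7].

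The closest quantitative result that we know is due to Barros, Guigues, Behling and Santos [8]. They estimate the norm error of Halpern iterations for best approximation problems under a decrease condition and a Hölder error bound of exponent $\gamma$. The exponent $\gamma/(4-2\gamma)$ appears there, and our upper bound uses the same balance between decrease and anchoring. Rates for hierarchical monotone problems are often stated in terms of gap functions; see, e.g., [9].

As for lower bounds, Diakonikolas [10] gives them for monotone Lipschitz problems. Zhang, Chen, Xu and Zhang [11] show that the optimal value of a convex simple bilevel problem cannot be approximated at a uniform rate by zero-respecting methods. Guille-Escuret, Goujaud, Ibrahim and Mitliagkas [12] rule out acceleration under a restricted secant inequality, a condition that does not imply pseudomonotonicity. These results do not decide whether the method of [6] can be outperformed on its own class of problems.

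Our contributions are as follows.

1. Under the hypotheses of [6, Theorem 3.1], we prove a recursive estimate for $\|x_n-p\|^2$ that implies that theorem (Theorem 3.1).
2. Under an error bound and the parameter rule (C6) below, we obtain the rate $r(n)$ for an arbitrary modulus of continuity. The algorithm uses neither $\omega$ nor $\psi$, and weak lower semicontinuity is not needed (Theorem 3.2).
3. Within the range stated in the abstract, this rate is optimal among all randomized methods, up to logarithmic factors in the number of evaluations (Theorem 3.3 and Corollary 3.1). The lower bound holds for a single unconstrained problem, with no additional fixed point constraint.

The third item is the principal new result. Its Lipschitz case cannot come from monotone examples, because monotone problems admit a faster rate (Remark 4.1). We construct instead a Lipschitz field of normals to a nested family of convex sets.

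Section 2 collects the tools. Section 3 proves the upper and lower bounds, and Section 4 evaluates them in examples. Section 5 treats a control problem, and Section 6 concludes.

## 2. Preliminaries

We write $P_C$ for the metric projection onto $C$ and $N_C$ for the normal cone. The mapping $M$ is *pseudomonotone* if

$$\langle Mx,y-x\rangle\ge0\ \Longrightarrow\ \langle My,y-x\rangle\ge0,\quad\forall x,y\in\mathscr H.$$

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. It is subadditive, and $\omega(t)/t$ is nonincreasing. Every uniformly continuous mapping on $\mathscr H$ satisfies $\|Mx-My\|\le\omega(\|x-y\|)$ for some modulus; see [13, Chapter 1].

The *residual* of $y\in C$ is $\operatorname{res}(y)=\operatorname{dist}(0,My+N_C(y))$. It satisfies

$$\langle My,x-y\rangle\ge-\operatorname{res}(y)\|x-y\|,\quad\forall x\in C. \tag{2.1}$$

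Also $\|y-P_C(y-My)\|\le\operatorname{res}(y)$, so an error bound for the natural residual implies one for $\operatorname{res}$.

**Lemma 2.1** ([14]). *If $M$ is continuous and pseudomonotone, then*
$$S=\{p\in C:\langle Mx,x-p\rangle\ge0\ \ \forall x\in C\}.$$
*In particular, $S$ is closed and convex.*

The next two facts are standard.

**Lemma 2.2.** *For $q,v\in\mathscr H$, put $t(\chi)=\|q-P_C(q-\chi v)\|$. On $(0,\infty)$, the function $t(\chi)$ is nondecreasing and $t(\chi)/\chi$ is nonincreasing.*

*Proof.* Let $\chi<\chi'$, with projections $y,y'$ and distances $t,t'$. Monotonicity of $N_C$ gives
$$\langle (q-y)/\chi-(q-y')/\chi',\,y-y'\rangle\ge0.$$
By the Cauchy–Schwarz inequality, $(t-t')(t/\chi-t'/\chi')\le0$. This excludes $t>t'$, and both assertions follow. □

**Lemma 2.3.** *For a modulus $\omega$, put $J(v)=\omega(\|v\|)v/\|v\|$ and $J(0)=0$. Then $\|J(v)-J(w)\|\le5\omega(\|v-w\|)$.*

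*Proof.* We may assume that $\|v\|\ge\|w\|>0$ and $t=\|v-w\|>0$. Since $\|v\|\ge t/2$,
$$\|J(v)-J(w)\|\le\omega(\|v\|)-\omega(\|w\|)+\omega(\|v\|)\frac{2t}{\|v\|}\le\omega(t)+4\omega(t/2).\qquad\square$$

## 3. Main results

We use the following conditions.

- **(C1)** $C\subset\mathscr H$ is nonempty, closed and convex.
- **(C2)** $M$ is pseudomonotone and uniformly continuous on $\mathscr H$, with modulus $\omega$.
- **(C3)** $S\ne\emptyset$.
- **(C4)** $f:\mathscr H\to\mathscr H$ is a contraction with constant $\rho\in[0,1)$.
- **(C5)** $\varphi_n\in(0,1)$, $\varphi_n\to0$, $\sum\varphi_n=\infty$, and $\varepsilon_n,\sigma_n\ge0$ satisfy $(\varepsilon_n+\sigma_n)/\varphi_n\to0$.

Two further conditions are imposed only where stated.

- **(C2-1)** If $\{x_n\}\subset C$ and $x_n\rightharpoonup z$, then $\|Mz\|\le\liminf\|Mx_n\|$.
- **(C6)** $\varphi_n=a/(n+a)$ with $2a(1-\rho)>1$, and $\varepsilon_n+\sigma_n\le B\varphi_n^2$ for some $B\ge0$.

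A contraction defined only on $C$ can be replaced by $f\circ P_C$. The parameters used in [6, Section 4] satisfy (C6).

### 3.1. The algorithm and its basic estimate

> **Algorithm 3.1.**
>
> **Initialization.** Fix $\theta,\delta>0$, $\ell,\eta\in(0,1)$ and $x_0,x_1\in\mathscr H$.
>
> **Step 1.** Put $q_n=x_n+\theta_n(x_n-x_{n-1})$. Here $\theta_n=\min\{\theta,\varepsilon_n/\|x_n-x_{n-1}\|\}$ if $x_n\ne x_{n-1}$, and $\theta_n=\theta$ otherwise.
>
> **Step 2.** For $\chi=\delta,\delta\ell,\delta\ell^2,\dots$, compute
> $$y=P_C(q_n-\chi Mq_n),\qquad z=P_T(q_n-\chi My),$$
> where $T=\{x:\langle q_n-\chi Mq_n-y,x-y\rangle\le0\}$, until
> $$\chi\langle My-Mq_n,y-z\rangle\le\frac\eta2\big(\|q_n-y\|^2+\|y-z\|^2\big)+\sigma_n. \tag{3.1}$$
> Denote the accepted values by $\chi_n,y_n,z_n$.
>
> **Step 3.** Put $x_{n+1}=\varphi_nf(z_n)+(1-\varphi_n)z_n$.

**Remark 3.1.** For $\sigma_n=0$ this is Algorithm 3.1 of [6] without its stopping test, which may return a solution other than $p$. The optional slack $\sigma_n$ is borrowed from Nesterov's universal methods [15]. Its only purpose is to bound the number of trials in Step 2.

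Put $t_n=\|q_n-y_n\|$, $b_n=\|y_n-z_n\|$ and
$$\Omega(t)=\frac t\delta+\Big(1+\frac1{\ell\eta}\Big)\omega(t).$$

**Lemma 3.1.** *Under (C1) and (C2), Step 2 terminates and $\operatorname{res}(y_n)\le\Omega(t_n)$. The number of trials is $O(\log(n+1))$ if $\sigma_n=(n+1)^{-2}$. It is bounded if $M$ is Lipschitz continuous.*

*Proof.* Let $\chi$ be rejected, and put $t=\|q_n-y\|$ and $b=\|y-z\|$. Then
$$\frac\eta2(t^2+b^2)+\sigma_n<\chi\omega(t)b\le\frac{\chi^2\omega(t)^2}{2\eta}+\frac\eta2b^2.$$
Consequently $t>0$ and
$$\chi\omega(t)>\max\{\eta t,\sqrt{2\eta\sigma_n}\}. \tag{3.2}$$

Suppose that every trial is rejected. In the notation of Lemma 2.2, $t(\chi)<\chi\omega(t(\delta))/\eta\to0$. Hence
$$0<t(\delta)/\delta\le t(\chi)/\chi<\omega(t(\chi))/\eta\to0,$$
which is impossible.

Since $(q_n-y_n)/\chi_n-Mq_n\in N_C(y_n)$, we have $\operatorname{res}(y_n)\le t_n/\chi_n+\omega(t_n)$. This suffices if $\chi_n=\delta$ or $t_n=0$. Otherwise $\chi_n/\ell$ was rejected, with a distance $t'\ge t_n$. By (3.2),
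$$\frac1{\chi_n}<\frac{\omega(t')}{\ell\eta t'}\le\frac{\omega(t_n)}{\ell\eta t_n},$$
which proves the residual bound.

Finally, $\omega(t)\le\omega(1)\max\{t,1\}$. Thus every rejected step exceeds $\min\{\eta,\sqrt{2\eta\sigma_n}\}/\omega(1)$. If $M$ is $L$-Lipschitz continuous, every rejected step exceeds $\eta/L$. □

The next lemma is [6, Lemma 3.3] with the slack included.

**Lemma 3.2.** *Under (C1)–(C3), every $p\in S$ satisfies*
$$\|z_n-p\|^2\le\|q_n-p\|^2-(1-\eta)(t_n^2+b_n^2)+2\sigma_n.$$

*Proof.* We have $p\in C\subset T$ and $\langle My_n,y_n-p\rangle\ge0$. The projection inequality for $z_n$ therefore gives
$$\begin{aligned}\|z_n-p\|^2&\le\|q_n-p\|^2-\|q_n-z_n\|^2+2\chi_n\langle My_n,y_n-z_n\rangle\\&=\|q_n-p\|^2-t_n^2-b_n^2+2\langle q_n-\chi_nMq_n-y_n,z_n-y_n\rangle\\&\quad+2\chi_n\langle My_n-Mq_n,y_n-z_n\rangle.\end{aligned}$$
Now use $z_n\in T$ and (3.1). □

Assume (C1)–(C5). Let $p$ be the fixed point of $P_Sf$, and put $g=f(p)-p$ and $\alpha=1-\rho$. Since $g\in N_S(p)$,
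$$\langle g,y-p\rangle\le\|g\|\operatorname{dist}(y,S),\quad\forall y\in\mathscr H. \tag{3.3}$$
Fix $R\ge\max\{1,\|x_1-p\|\}$ such that
$$\|g\|+(\varepsilon_n+\sigma_n)/\varphi_n\le\alpha R,\quad\forall n\ge1, \tag{3.4}$$
and put $D=4R/\sqrt{1-\eta}$. We call a pair $(\Delta,K)$ of nonnegative numbers *admissible* if
$$\langle g,y-p\rangle\le\|g\|(\Delta+Kt)$$
whenever $y\in C$, $\|y-p\|\le D$, $0\le t\le D$ and $\operatorname{res}(y)\le\Omega(t)$.

**Lemma 3.3.** *If (C2-1) also holds, then for every $\Delta>0$ there is $K$ such that $(\Delta,K)$ is admissible.*

*Proof.* Otherwise, for each $k$ there are $y^k$ and $t^k$ that violate the condition with $K=k$. Then $g\ne0$ and $t^k\le D/k$, so $\operatorname{res}(y^k)\to0$. Along a subsequence, $y^k\rightharpoonup y\in C$ and $\langle g,y-p\rangle\ge\|g\|\Delta>0$. We contradict (3.3) by showing that $y\in S$, arguing as in [6, Lemma 3.2].

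This is clear if $My=0$. Otherwise $\liminf\|My^k\|>0$ by (C2-1). For $x\in C$ and large $k$, put
$$x^k=x+\operatorname{res}(y^k)\|x-y^k\|\frac{My^k}{\|My^k\|^2}.$$
Then $x^k\to x$, and $\langle My^k,x^k-y^k\rangle\ge0$ by (2.1). Hence $\langle Mx^k,x^k-y^k\rangle\ge0$. In the limit, $\langle Mx,x-y\rangle\ge0$, and Lemma 2.1 applies. □

**Theorem 3.1.** *Assume (C1)–(C5), and put $E_n=\|x_n-p\|^2$.*

(i) *For every admissible pair $(\Delta,K)$ and every $n\ge1$,*
$$E_{n+1}\le(1-\alpha\varphi_n)^2E_n+2R\Delta\varphi_n+\frac{R^2(K^2+10)}{1-\eta}\varphi_n^2+3R\varepsilon_n+2\sigma_n. \tag{3.5}$$

(ii) *If (C2-1) holds, then $x_n\to p$.*

(iii) *If (C6) holds, there is $c$, depending only on $R,a,B,\rho,\eta$, such that*
$$\|x_n-p\|^2\le c\Big(\Delta+\frac{1+K^2}{n}\Big)$$
*for every admissible pair and every $n\ge1$.*

*Proof.* There are four claims.

**Claim 1.** $\|x_n-p\|\le R$, $\|z_n-p\|\le2R$, $t_n\le D$ and $\|y_n-p\|\le D$.

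Suppose that $\|x_n-p\|\le R$. Since $\|q_n-x_n\|\le\varepsilon_n$ and $R\ge1$, Lemma 3.2 and (3.4) give
$$\|z_n-p\|^2+(1-\eta)(t_n^2+b_n^2)\le(R+\varepsilon_n+\sigma_n)^2\le4R^2.$$
The last three bounds follow. The induction is completed by
$$\|x_{n+1}-p\|\le(1-\alpha\varphi_n)(R+\varepsilon_n+\sigma_n)+\varphi_n\|g\|\le R.$$

**Claim 2.** Assertion (i) holds.

Put $\Lambda=1-\alpha\varphi_n$. We have $x_{n+1}-p=w+\varphi_ng$, where
$$w=\varphi_n(f(z_n)-f(p))+(1-\varphi_n)(z_n-p).$$
Here $\|w\|\le\Lambda\|z_n-p\|$ and $\|w-\Lambda(z_n-p)\|\le4R\varphi_n$. As $\|g\|\le R$,
$$E_{n+1}\le\Lambda^2\|z_n-p\|^2+2\varphi_n\Lambda\langle g,z_n-p\rangle+9R^2\varphi_n^2.$$
Lemma 3.1 and Claim 1 give $\langle g,z_n-p\rangle\le R(\Delta+Kt_n+b_n)$. Now apply Lemma 3.2, the bound $\|q_n-p\|^2\le E_n+3R\varepsilon_n$, and
$$2\varphi_n\Lambda R(Kt_n+b_n)-(1-\eta)\Lambda^2(t_n^2+b_n^2)\le\frac{R^2(K^2+1)}{1-\eta}\varphi_n^2.$$

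**Claim 3.** Assertion (ii) holds.

Fix $\Delta>0$ and take $K$ from Lemma 3.3. By (3.5) and (C5), for large $n$,
$$(E_{n+1}-3R\Delta/\alpha)_+\le(1-\alpha\varphi_n)(E_n-3R\Delta/\alpha)_+.$$
Hence $\limsup E_n\le3R\Delta/\alpha$, and $\Delta$ is arbitrary.

**Claim 4.** Assertion (iii) holds.

Put $F_n=(E_n-2R\Delta/\alpha)_+$, $j=n+a$ and $\mu=\min\{2\alpha a,3/2\}$. Then $1<\mu<j$ and $F_n\le R^2$. From (3.5) and (C6),
$$F_{n+1}\le(1-\mu/j)F_n+c_1(1+K^2)/j^2,$$
where $c_1$ depends only on the listed parameters. Let
$$W=\max\{(1+a)R^2,\ c_1(1+K^2)/(\mu-1)\}.$$
If $F_n\le W/j$, then $F_{n+1}\le W(j-1)/j^2\le W/(j+1)$. By induction, $F_n\le W/(n+a)$ for all $n$. □

### 3.2. The rate under an error bound

We call $\psi:[0,\infty)\to[0,\infty)$ a *gauge* for $\omega$ if it is continuous and nondecreasing, vanishes exactly at $0$, and has these properties:

- $\psi(2s)\le c_\psi\psi(s)$ for some $c_\psi\ge1$ and all $s$;
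- the function $h=\psi\circ\omega$ satisfies $h(1)\ge1$, and $h(t)/t$ is nonincreasing.

For example, any modulus becomes a gauge after multiplication by a large constant. The error bound is the following condition.

- **(E1)** $\psi$ is a gauge, and $\min\{\operatorname{dist}(y,S),1\}\le\psi(\operatorname{res}(y))$ for all $y\in C$.

For real $n\ge1$, the function $r\mapsto h(r/\sqrt n)/r^2$ decreases strictly from $\infty$ to $0$. So there is a unique $r(n)>0$ with
$$r(n)^2=h\big(r(n)/\sqrt n\big). \tag{3.6}$$
The function $r(n)$ is nonincreasing and tends to $0$. Since $h(1/n)\ge1/n$, we have $r(n)\ge n^{-1/2}$. Moreover, $\sqrt n\,r(n)$ is nondecreasing, because it equals $h(t)/t$ at $t=r(n)/\sqrt n$.

**Theorem 3.2.** *Assume (C1)–(C6) and (E1); condition (C2-1) is not required. Then*
$$\|x_n-p\|\le c\,r(n),\quad\forall n\ge1,$$
*where $c$ depends only on $R,a,B,\rho,\delta,\ell,\eta,\omega$ and $c_\psi$. It suffices that (E1) hold for $\|y-p\|\le D$.*

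*Proof.* On $[0,D]$ we have $t\le D\omega(t)/\omega(D)$, so $\Omega(t)\le c_1\omega(t)$. Let $y$ and $t$ be as in the definition of admissibility. Since $\operatorname{dist}(y,S)\le D$, for every $\tau>0$ we get
$$\operatorname{dist}(y,S)\le D\psi(c_1\omega(t))\le c_2h(t)\le c_2h(\tau)+c_2\frac{h(\tau)}\tau\,t.$$
Take $\tau=r(n)/\sqrt n$. By (3.3), the pair $(c_2r(n)^2,\ c_2\sqrt n\,r(n))$ is admissible. The result follows from Theorem 3.1(iii) and $1/n\le r(n)^2$. □

### 3.3. A family of hard pseudomonotone operators

Operators that reveal one coordinate per query are a classical source of lower bounds [16, 17]. The difficulty here is to combine this property with global pseudomonotonicity, a dimension-free Lipschitz constant, and an error bound at every point.

Fix an integer $m\ge16$ and $\beta\in[m^{-1/2},1]$. Put
$$Q=\log_2m\ge4,\qquad\bar s=\frac1{50m\beta}.$$
Let $e_0,\dots,e_m$ be the standard basis of $\mathbb R^{m+1}$. For $v=(v_0,\dots,v_m)$, write
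$$s=s(v)=\beta v_0,\qquad v^-=\sum_{i=1}^m(-v_i)_+e_i.$$
On the open convex set $O=\{v:\|v^-\|<s\}$, define
$$\xi_{-1}=\frac s{\bar s},\qquad\xi_0=\frac{2\|v^-\|}s,\qquad\xi_i=\frac{2s}{s+v_i}\quad(1\le i\le m).$$
Put $a_j=\xi_j^Q$ and $A_k=\sum_{j=-1}^ka_j$.

Each function $sa_j$ is convex and continuously differentiable on $O$. For $j=-1$ it is a multiple of $s^{Q+1}$. For $j\ge0$ it is the perspective of a convex $C^1$ function.

**The nested sets.** For $0\le\tau\le m$, put
$$\Phi_\tau=A_0+\sum_{i=1}^m\min\{1,(\tau-i+1)_+\}\,a_i,\qquad\Gamma_\tau=\{v\in O:\Phi_\tau(v)\le1\}\cup Z,$$
where $Z=\{v:v_0=0,\ v^-=0\}$. For fixed $v$, the value $\Phi_\tau(v)$ is strictly increasing in $\tau$. Write
$$\Gamma=\Gamma_0,\qquad\Gamma_+=\Gamma\setminus Z,\qquad S_0=\Gamma_m.$$
On $\Gamma_+$ we have
$$0<s\le\bar s,\qquad\|v^-\|\le s/2,\qquad0<\xi_i\le4\quad(1\le i\le m). \tag{3.7}$$
If $v\in Z$ and $0<t\le\bar s/2$, then
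$$v+\frac t\beta e_0+7t\sum_{i=1}^me_i\in S_0, \tag{3.8}$$
because $A_m\le2/m$ at this point. By (3.7) and (3.8), $\Gamma_\tau$ is the closure of the convex set $\{v\in O:s(\Phi_\tau-1)\le0\}$. Thus the sets $\Gamma_\tau$ are closed, convex and decreasing in $\tau$. Since $2^{1/Q}<6/5$, we also have
$$A_m(v)\le2\ \Longrightarrow\ v_i\ge2s/3\ \ (1\le i\le m)\ \text{ and }\ a_0=0. \tag{3.9}$$

**The normal field.** The vectors $w_j=s\nabla\log\xi_j$ are
$$w_{-1}=\beta e_0,\qquad w_0=-\beta e_0-\frac{s\,v^-}{\|v^-\|^2},\qquad w_i=\beta e_0-\frac{\xi_i}2(\beta e_0+e_i).$$
On $\Gamma_+$ we have $\|w_j\|\le3$ for $j\ne0$. With $A_{-2}=0$, define on $\Gamma_+$
$$\lambda_j=\min\{A_j,1\}-\min\{A_{j-1},1\},\qquad V=\sum_{j=-1}^m\lambda_jw_j.$$
Thus the weights $\lambda_j$ fill a unit budget in the order of their indices, and $\lambda_0=a_0$.

Where $v^-=0$, all terms containing $w_0$ are read as zero. Since $Q\ge4$, the product $a_0w_0$ is locally Lipschitz and has zero derivative at those points. Hence $V$ is locally Lipschitz on $\Gamma_+$.

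**Lemma 3.4.** *Let $v\in\Gamma_+$ satisfy $A_m\ge1$, and choose $k\ge1$ with $A_{k-1}\le1\le A_k$. Write $V=V_0e_0+V'$ with $V'\perp e_0$, and put $Y=\beta+\|V'\|$. Then*
$$\sum_{i=1}^m\Big(\frac{\lambda_i\xi_i}2\Big)^2\le\|V'\|^2,\qquad\Big\|\sum_{j<k}\lambda_jw_j\Big\|\le Y,\qquad\xi_0^{Q-2}\le Y,\qquad Y\le7\|V\|.$$

*Proof.* The weights are nonnegative and sum to $1$. Each $w_j$ has its zeroth coordinate in $[-\beta,\beta]$, and its other coordinates are nonpositive. This gives the first two inequalities, and also
$$2\lambda_0\le2\xi_0^{Q-1}\le\|V'\|.$$
If $\xi_0\ge1/2$, the third inequality follows from this. If $\xi_0<1/2$, then $\xi_0^{Q-2}\le4/m\le\beta$.

For $1\le i<k$ we have $\xi_i\le1$, and for $i>k$ we have $\lambda_i=0$. Therefore
$$\frac{V_0}\beta=1-2\lambda_0-\sum_{i=1}^k\frac{\lambda_i\xi_i}2\ge\frac12-2\|V'\|.$$
So $\beta\le2|V_0|+4\|V'\|$, which gives the last inequality. □

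In particular, $V\ne0$ wherever $A_m\ge1$. Define
$$\mu(v)=\frac sQ\min\{1,(A_m-1)_+\}\ \text{ on }\Gamma_+,\qquad\mu=0\ \text{ on }Z.$$
Put $F=\mu V/\|V\|$ where $\mu>0$, and $F=0$ on the rest of $\Gamma$. We extend $F$ to the whole space by Robinson's normal map [18]:
$$G(v)=v-P_\Gamma v+F(P_\Gamma v).$$

**Lemma 3.5.** *The mapping $G$ is $100$-Lipschitz continuous.*

*Proof.* The mapping $F$ is locally Lipschitz on the convex set $\Gamma_+$. Take a segment in $\Gamma_+$ with unit direction $d$, and denote derivatives along it by a dot. Two Lipschitz functions of one variable have equal derivatives almost everywhere on the set where they agree. We may therefore differentiate each defining formula on the set where it applies. In particular, $\dot F=0$ almost everywhere on $\{A_m\le1\}$.

On $\{A_{k-1}\le1\le A_k\}$ we have $V=\sum_{j<k}a_jw_j+(1-A_{k-1})w_k$. Since $\dot a_j=(Q/s)a_j\langle w_j,d\rangle$,
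$$\dot V=\frac Qs\sum_{j<k}\lambda_j\langle w_j,d\rangle w_j-\frac Qs\Big\langle\sum_{j<k}\lambda_jw_j,d\Big\rangle w_k+\lambda_0\dot w_0+\sum_{i=1}^k\lambda_i\dot w_i.$$
We estimate the four terms by Lemma 3.4.

For a unit vector $u$,
$$\sum_{j<k}\lambda_j\langle w_j,u\rangle^2\le2\beta^2+4\xi_0^{Q-2}+\sum_{1\le i<k}\frac{\lambda_i\xi_i^2}2u_i^2\le2\beta+4Y+\|V'\|\le6Y.$$
The matrix $\sum_{j<k}\lambda_jw_jw_j^{\mathsf T}$ is positive semidefinite, so the first term has norm at most $6QY/s$. The second has norm at most $3QY/s$.

The derivative of $u\mapsto u/\|u\|^2$ has norm $\|u\|^{-2}$, and $v\mapsto v^-$ is nonexpansive. Hence
$$\|\dot w_0\|\le\frac\beta{\|v^-\|}+\frac s{\|v^-\|^2}\le\frac6{s\xi_0^2},$$
and the third term has norm at most $6Y/s$.

Finally,
$$\lambda_i\dot w_i=-\frac{\lambda_i\xi_i}{2s}\langle w_i,d\rangle(\beta e_0+e_i).$$
So the fourth term has norm at most $3(2\beta+\|V'\|)/s\le6Y/s$.

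Altogether, $\|\dot V\|\le12QY/s\le84Q\|V\|/s$. The derivative of $V/\|V\|$ therefore has norm at most $84Q/s$.

Where $A_m\le2$, (3.9) gives $|\dot A_m|\le6Q/s$. Hence $|\dot\mu|\le7$ almost everywhere. Since $\mu\le s/Q$, we obtain $\|\dot F\|\le91$. The bound $\mu\le s/Q$ also makes $F$ continuous at points of $Z$, so $F$ is $91$-Lipschitz on $\Gamma$. Both $P_\Gamma$ and $I-P_\Gamma$ are nonexpansive, and the lemma follows. □

**Lemma 3.6.** *The mapping $G$ is pseudomonotone, its zero set is $S_0$, and*
$$\operatorname{dist}(v,S_0)\le\|Gv\|+\min\Big\{\frac{2Q}\beta\|Gv\|,\ \frac1{25m\beta^2}\Big\},\quad\forall v\in\mathbb R^{m+1}. \tag{3.10}$$

*Proof.* If $v\in O$ and $\Phi_\tau(v)=1$, then $\lambda_j$ is exactly the $j$-th summand of $\Phi_\tau(v)$. Consequently
$$\nabla\big[s(\Phi_\tau-1)\big](v)=QV(v)\ne0. \tag{3.11}$$

Let $v\notin\Gamma$. If $P_\Gamma v\in Z$, then $F(P_\Gamma v)=0$. Otherwise $A_0(P_\Gamma v)=1$, and by (3.11) the normal cone of $\Gamma$ at $P_\Gamma v$ is the ray generated by $V(P_\Gamma v)$. In both cases, $F(P_\Gamma v)$ is a nonnegative multiple of $v-P_\Gamma v$. Hence, for every $v$,
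$$\|Gv\|=\operatorname{dist}(v,\Gamma)+\mu(P_\Gamma v), \tag{3.12}$$
and the zero set is $S_0$.

For $\tau<0$, put $\Gamma_\tau=\{v:\operatorname{dist}(v,\Gamma)\le-\tau\}$. Assign a level $\tau(v)$ to each $v\notin S_0$ as follows. Outside $\Gamma$, let $\tau(v)=-\operatorname{dist}(v,\Gamma)$. In $\Gamma\setminus S_0$, let $\tau(v)\in[0,m)$ solve $\Phi_\tau(v)=1$. In either case, $v\in\Gamma_{\tau(v)}$ and $Gv$ is an outward normal to this set at $v$.

We prove pseudomonotonicity in contrapositive form. Suppose that $\langle Gu,v-u\rangle>0$. Then $u\notin S_0$ and $v\notin\Gamma_{\tau(u)}$. Hence $v\notin S_0$ and $\tau(v)<\tau(u)$.

- If $v\notin\Gamma$, the convex function $\operatorname{dist}(\cdot,\Gamma)$ is strictly smaller at $u$ than at $v$.
- If $v\in\Gamma$, then $u\in\Gamma_+$, and the convex function $s(\Phi_{\tau(v)}-1)$ is negative at $u$ and zero at $v$.

In each case $Gv$ is a positive multiple of the gradient of that function at $v$. Thus $\langle Gv,u-v\rangle<0$, as required.

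For the error bound, let $v\in\Gamma_+$ with $\epsilon=A_m(v)-1>0$. Since $Z\subset S_0$,
$$\operatorname{dist}(v,S_0)\le s/\beta+\|v^-\|\le2s/\beta.$$
If $\epsilon\le1$, replace $v_0$ by $v_0/(1+\epsilon)$. By (3.9), $\xi_0$ stays zero and every other $\xi_j$ is divided by at least $1+2\epsilon/5$. Since $(1+2\epsilon/5)^Q\ge1+\epsilon$, the new point lies in $S_0$. Its distance from $v$ is at most $\epsilon s/\beta$. We conclude that
$$\operatorname{dist}(v,S_0)\le\min\{2Q\mu(v)/\beta,\ 2\bar s/\beta\},\quad\forall v\in\Gamma.$$
Applying this to $P_\Gamma v$ and using (3.12) gives (3.10). □

Let $\Pi_k$ be the orthogonal projection onto $L_k=\operatorname{span}\{e_0,\dots,e_k\}$.

**Lemma 3.7.** *The following statements hold.*

(i) *The point $p^\circ=P_{S_0}(e_0/2)$ satisfies $p_i^\circ\ge\bar s/2$ for $1\le i\le m$.*

(ii) *There is a positive Borel function $\pi$ on $\mathbb R^{m+1}$ with the following property. Let $1\le k\le m$, $v\in L_{k-1}$ and $d=\sum_{i\ge k}d_ie_i$, where all $d_i\ge0$ and $d_k\le\pi(v)$. Then*
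$$G(v+d)=G(v+d_ke_k)\in L_k.$$

*Proof.* (i) The set $S_0$ is invariant under permutations of the last $m$ coordinates, so $p_1^\circ=\dots=p_m^\circ$. Put $b=\bar s/(2\beta)=1/(100m\beta^2)$. Comparing $p^\circ$ with the point (3.8) for $v=0$ and $t=\bar s/2$, we get
$$\tfrac14-p_0^\circ\le\|p^\circ-e_0/2\|^2\le\tfrac14-b+(1+49m\beta^2)b^2\le\tfrac14-\tfrac b2.$$
Thus $s(p^\circ)\ge\bar s/4$. At $p^\circ$ we then have $m\xi_i^Q\le1$, that is, $\xi_i\le1/2$. Hence $p_i^\circ\ge3s(p^\circ)\ge\bar s/2$.

(ii) Put $u=P_\Gamma v$. Let $\pi(v)=s(u)/2$ if $s(u)>0$, and $\pi(v)=1$ otherwise. Since $\Pi_{k-1}\Gamma\subset\Gamma$, uniqueness of the projection gives $u\in L_{k-1}$. Also $u+d\in\Gamma$, and for $y\in\Gamma$,
$$\langle v-u,y-u-d\rangle=\langle v-u,\Pi_{k-1}y-u\rangle\le0.$$
Hence $P_\Gamma(v+d)=u+d$ and $G(v+d)=v-u+F(u+d)$.

If $s(u)=0$, the last term vanishes. Otherwise, at $u+d$ we have $a_k\ge(4/3)^4>2$. Then $\mu=s/Q$ and $\lambda_i=0$ for $i>k$. The terms $\lambda_jw_j$ with $j\le k$ lie in $L_k$ and do not depend on $d_{k+1},\dots,d_m$. □

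### 3.4. The lower bound for randomized methods

In this subsection, $\mathscr H$ is separable and infinite-dimensional. Let $\mathcal P(\omega,\psi)$ be the class of problems satisfying (C1)–(C3), (E1) and $\operatorname{dist}(0,S)\le1$.

A *randomized method with $n$ evaluations* produces queries $X_1,\dots,X_n$ and an output $X_{n+1}$. Each $X_j$ is a measurable function of a random seed and of $MX_1,\dots,MX_{j-1}$. The method may know $C,\omega,\psi$ and $n$. Its queries need not be bounded or lie in the span of earlier answers.

**Theorem 3.3.** *Let $\omega$ be a modulus, $\psi$ a gauge for it, and $\kappa_0=400c_\psi^3$. Let $n\ge8$ and put $r=r(n\log_2^2(2n))$. Assume that*
$$h(1)\ge\kappa_0,\qquad\kappa_0/\sqrt n\le r\le1. \tag{3.13}$$
*For every randomized method with $n$ evaluations, there is a problem in $\mathcal P(\omega,\psi)$, with $C=\mathscr H$ and satisfying (C2-1), such that*
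$$\mathbb P\Big(\|X_{n+1}-P_S0\|\ge\frac r{400\kappa_0}\Big)\ge\frac9{10}.$$

*Proof.* Take $m=2n$ and $\beta=\kappa_0/(r\sqrt n)$ in Section 3.3. By (3.13), $m^{-1/2}\le\beta\le1$. Put
$$\widehat G(v)=\tfrac18J\big(G(v)/100\big),$$
with $J$ as in Lemma 2.3.

Let $u_0,\dots,u_m$ be orthonormal, and let $Uv=\sum v_iu_i$. Let $\zeta\in\mathbb R^{m+1}$ have $\zeta_0=1/2$ and $0<\zeta_i\le\bar s/16$ for $i\ge1$. Define
$$\mathcal Tx=U^*x+\zeta,\qquad Mx=U\widehat G(\mathcal Tx).$$
The vectors $u_i$ and offsets $\zeta_i$ will be chosen in Claim 2.

**Claim 1.** Every such operator gives a problem in $\mathcal P(\omega,\psi)$ that satisfies (C2-1).

By Lemmas 2.3 and 3.5, $M$ has modulus $\omega$. The number $\langle Mx,y-x\rangle$ has the same sign as $\langle G(\mathcal Tx),\mathcal Ty-\mathcal Tx\rangle$, so $M$ is pseudomonotone. Since $U^*$ has finite rank, $M$ maps weakly convergent sequences to strongly convergent ones, and (C2-1) follows.

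The solution set is $S=\mathcal T^{-1}S_0$, and $\operatorname{dist}(x,S)=\operatorname{dist}(\mathcal Tx,S_0)$. As $0\in S_0$,
$$\operatorname{dist}(0,S)\le\|\zeta\|\le\tfrac12+\sqrt m\,\bar s/16\le1.$$

It remains to verify (E1). Since $h(r/(Q\sqrt n))=r^2$, the properties of $h$ give
$$h(t)\ge\min\{Qr\sqrt n\,t,\ r^2\},\qquad h(t)\ge\kappa_0\min\{t,1\}.$$
For $t=\|G(\mathcal Tx)\|/100$, inequality (3.10) yields
$$\begin{aligned}\min\{\operatorname{dist}(x,S),1\}&\le100\min\{t,1\}+\min\Big\{\frac{200Qr\sqrt n}{\kappa_0}t,\ \frac{r^2}{50\kappa_0^2}\Big\}\\&\le\frac{300}{\kappa_0}h(t)\le c_\psi^{-3}h(t)\le\psi(\omega(t)/8)=\psi(\|Mx\|).\end{aligned}$$

**Claim 2.** The $u_i$ and $\zeta_i$ can be chosen so that, with probability at least $9/10$,
$$0\le(\mathcal TX_j)_i\le2\zeta_i\quad\text{whenever }1\le j\le n+1\text{ and }j\le i\le m. \tag{3.14}$$

Fix an infinite orthonormal sequence and let $u_0$ be its first member. We simulate the method, starting from $\widehat X_1=X_1$. At the start of stage $k=1,\dots,m$, the pairs $(u_i,\zeta_i)$ with $i<k$ have been fixed. The random vectors $\widehat X_j$ with $j\le\min\{k,n+1\}$ have also been defined.

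If $k\le n$, put
$$v^k=\sum_{i<k}\big(\langle\widehat X_k,u_i\rangle+\zeta_i\big)e_i.$$
Since $\pi>0$, there is a deterministic $\zeta_k\in(0,\bar s/16]$ with
$$\mathbb P\big(\pi(v^k)<2\zeta_k\big)\le\frac1{20m}.$$
If $k>n$, take $\zeta_k=\bar s/16$.

By Bessel's inequality, the coefficients of each $\widehat X_j$ along the orthonormal sequence tend to zero pointwise, hence in probability. So some unused member $u_k$ of the sequence satisfies
$$\mathbb P\big(|\langle\widehat X_j,u_k\rangle|>\zeta_k\text{ for some }j\le\min\{k,n+1\}\big)\le\frac1{20m}.$$
If $k\le n$, give the method the answer
$$U\Pi_k\widehat G\big(v^k+(\langle\widehat X_k,u_k\rangle+\zeta_k)e_k\big),$$
and call its next point $\widehat X_{k+1}$. This answer involves only quantities that are already fixed.

After stage $m$, the operator $M$ is determined and does not depend on the seed. The exceptional events have total probability at most $1/10$. Outside them, the simulated points satisfy (3.14), and Lemma 3.7(ii) shows that the $k$-th simulated answer equals $M\widehat X_k$. By induction, the actual run agrees there with the simulated one.

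**Claim 3.** Property (3.14) implies the stated error.

The point $p=P_S0$ satisfies $\mathcal Tp=P_{S_0}\zeta$, so $\|\mathcal Tp-p^\circ\|\le\sqrt m\,\bar s/16$. Apply (3.14) and Lemma 3.7(i) to the coordinates $n+1,\dots,2n$. This gives
$$\begin{aligned}\|X_{n+1}-p\|&\ge\|\mathcal TX_{n+1}-\mathcal Tp\|\ge\sqrt n\Big(\frac{\bar s}2-\frac{\bar s}8\Big)-\frac{\sqrt{2n}\,\bar s}{16}\\&\ge\frac{\sqrt n\,\bar s}4=\frac r{400\kappa_0}.\end{aligned}$$
□

Let $\mathcal E(n)$ be the infimum, over randomized methods with $n$ evaluations, of the supremum of $\mathbb E\|X_{n+1}-P_S0\|$ over $\mathcal P(\omega,\psi)$.

**Corollary 3.1.** *Under the assumptions of Theorem 3.3,*
$$c_1\,r\big(n\log_2^2(2n)\big)\le\mathcal E(n)\le c_2\,r\big(n/\log_2(2n)\big),$$
*where $c_1,c_2>0$ depend only on $\omega$ and $c_\psi$. Algorithm 3.1 with $\sigma_k=(k+1)^{-2}$ and suitable parameters achieves the upper bound.*

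*Proof.* Theorem 3.3 gives the lower bound. For the upper bound, fix $\theta,\delta,\ell,\eta$ and take
$$f=0,\qquad x_0=x_1=0,\qquad\varphi_k=\frac1{k+1},\qquad\varepsilon_k=\sigma_k=\varphi_k^2.$$
Then $p=P_S0$, and $R=2$ is valid for the whole class. By Lemma 3.1, $n$ evaluations suffice to compute some $x_k$ with $k\ge\max\{1,cn/\log_2(2n)\}$. Now use Theorem 3.2 and the monotonicity of $r(k)$ and $\sqrt k\,r(k)$. □

## 4. Examples

**Example 4.1 (Hölder data).** Let $\omega(t)=Lt^\nu$ and $\psi(s)=\kappa(s/L)^\vartheta$, where $0<\nu\le1$, $\kappa\ge1$ and $0<\gamma:=\nu\vartheta<1$. Then
$$r(n)=\kappa^{1/(2-\gamma)}\,n^{-\gamma/(4-2\gamma)}.$$
If $\kappa\ge\kappa_0$, condition (3.13) holds for all large $n$. Hence
$$\lim_{n\to\infty}\frac{\log(1/\mathcal E(n))}{\log n}=\frac{\nu\vartheta}{4-2\nu\vartheta}.$$

**Example 4.2 (Linear error bound).** Let $\omega(t)=t$ and $\psi(s)=\kappa s$ with $\kappa\ge1$. Then $r(n)=\kappa/\sqrt n$, and each iteration uses a bounded number of evaluations even when $\sigma_n=0$. For $n\ge8$ and $\kappa_0\log_2(2n)\le\kappa\le\sqrt n$,
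$$\frac{c_1\kappa}{\sqrt n\log n}\le\mathcal E(n)\le\frac{c_2\kappa}{\sqrt n},$$
with absolute constants. In this range, accuracy $\epsilon$ costs $\kappa^2/\epsilon^2$ evaluations, up to logarithmic factors.

**Example 4.3 (A non-Hölder modulus).** Let $\omega(t)=1/\log(1/t)$ for small $t$, and let $\psi(s)=\kappa s$ with $\kappa\omega(1)\ge\kappa_0$. Then $r(n)$ has order $(\log n)^{-1/2}$. Both bounds in Corollary 3.1 have this order for large $n$, so they agree up to constants.

**Remark 4.1.** The classical Tikhonov argument shows that monotone problems are easier. Let a problem in $\mathcal P(\omega,\psi)$ have a monotone $L$-Lipschitz operator, and put $p=P_S0$. Let $x_\lambda$ solve the variational inequality for $M+\lambda I$.

Monotonicity gives $\langle x_\lambda,x_\lambda-p\rangle\le0$. Hence $\|x_\lambda\|\le1$, $\|x_\lambda-p\|\le1$ and $\operatorname{res}(x_\lambda)\le\lambda$. By (3.3) and (E1),
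$$\|x_\lambda-p\|^2\le\langle-p,x_\lambda-p\rangle\le\psi(\lambda).$$
The extragradient method approximates $x_\lambda$ within $\epsilon$ in $O((1+L/\lambda)\log(1/\epsilon))$ steps [19]. Taking $\lambda$ of order $L\log n/n$ gives the error $O((\log n/n)^{\vartheta/2})$ in Example 4.1 with $\nu=1$.

Since $\vartheta/2>\vartheta/(4-2\vartheta)$ for $0<\vartheta<1$, passing from monotone to pseudomonotone operators strictly lowers the optimal exponent. In the range of Example 4.2, it raises the dependence of the cost on $\kappa$ from at most linear to quadratic, up to logarithms.

## 5. Applications to optimal control problems

Consider the system
$$\dot x(t)=A(t)x(t)+W(t)v(t),\qquad x(0)=x^0\in\mathbb R^d,$$
with continuous coefficients on $[0,T]$. Let $C\subset L_2([0,T],\mathbb R^k)$ consist of the controls with values in a given compact box, and let $d_C$ be its diameter. For a target $\bar x$, the terminal error has the form
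$$e(v)=x(T)-\bar x=\mathcal Bv+b,$$
where $\mathcal B$ is bounded and linear.

For $0<\nu\le1$, minimizing $\|e(v)\|^{1+\nu}/(1+\nu)$ over $C$ is equivalent to (VIP) with
$$Mv=\mathcal B^*\big(\|e(v)\|^{\nu-1}e(v)\big),$$
read as zero when $e(v)=0$. This operator is monotone. By Lemma 2.3 it has modulus $5\|\mathcal B\|^{1+\nu}t^\nu$.

**Corollary 5.1.** *Suppose that the attainable set contains the closed ball of radius $\varrho>0$ about $\bar x$. Let $p$ be the control of least $L_2$-norm in $C$ that steers the system to $\bar x$. Under (C6), the iterates $v_n$ of Algorithm 3.1 with $f=0$ satisfy $\|v_n-p\|=O(n^{-1/2})$.*

*Proof.* Here $S=\{v\in C:e(v)=0\}$. Let $y\in C$ with $e=e(y)\ne0$, and choose $v\in C$ with $e(v)=-\varrho e/\|e\|$. The point
$$y+\frac{\|e\|}{\|e\|+\varrho}(v-y)$$
belongs to $S$, so $\operatorname{dist}(y,S)\le d_C\|e\|/\varrho$. By (2.1),
$$d_C\operatorname{res}(y)\ge\langle My,y-v\rangle\ge\varrho\|e\|^\nu.$$
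Thus (E1) holds with $\psi(s)=\kappa s^{1/\nu}$ for large $\kappa$. The function $h$ is linear, and Theorem 3.2 applies. □

## 6. Conclusions

Under the error bound (E1) and the parameter rule (C6), the method of Tan, Li and Qin converges in norm at the rate $r(n)$ defined by (3.6). With a small slack in its line search, it is optimal for the minimum-norm problem among randomized methods in the range (3.13), up to logarithmic factors in the number of evaluations.

The lower bound has three limitations. The logarithmic gap remains in general. The hard operator depends on the method and on $n$. For a linear error bound with fixed $\kappa$, the bound covers only those $n$ with $\log n\le c\kappa$.
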